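\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Cut}{\operatorname{Cut}}

\title{The Approximability of Max-$k$-Cut with\\ Non-Negative Node Features of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well Max-$k$-Cut can be approximated when $k$ is part of the input and the edge weights are inner products of given non-negative feature vectors of fixed dimension $r\ge2$. A deterministic polynomial-time algorithm achieves the ratio $1-O(k^{-1-2/r}\log^4k)$, and for every $\eta>0$ it is NP-hard to achieve $1-k^{-1-2/r-\eta}$. For the equivalent problem of minimizing the sum of squared norms of the feature sums of the parts, the threshold is $1+k^{-2/r+o(1)}$. We also obtain approximation schemes for the two problems whose running times depend on the accuracy as $2^{\widetilde O(\varepsilon^{-r/(r+2)})}$ and $2^{\widetilde O(\varepsilon^{-r/2})}$, respectively. Both exponents are optimal under the Exponential Time Hypothesis. The algorithm rounds a configuration linear program. Its key step is that an optimal fractional solution defines a monotone subset of $\R^r\times\R^r$, which can be discretized with only a second-order error.
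\end{abstract}

\section{Introduction}

In the \emph{Max-$k$-Cut} problem, the $n$ vertices of a weighted graph are to be divided into at most $k<n$ parts, with as much weight as possible running between the parts. For non-negative weights, a greedy assignment achieves the ratio $1-1/k$. The semidefinite relaxation of Frieze and Jerrum~\cite{FJ} improves on this only in a lower-order term as $k$ grows. On general graphs a relative loss of order $1/k$ is unavoidable unless $\mathrm P=\mathrm{NP}$~\cite{KKLP}.

Bhardwaj, Gogoi and Narayanan~\cite{BGN} recently examined what is gained when the weights have the form
\[
w_{ij}=f_i^\top f_j\qquad(i\ne j)
\]
for given \emph{feature vectors} $f_i\in\R^r$. They observe that the problem then amounts to minimizing the sum $\Phi$ of the squared norms of the feature sums of the parts. For non-negative weights, their greedy algorithm has ratio $1-1/k$. For non-negative scalar features, they use a theorem of Chandra and Wong~\cite{CW} to show that its output $\A$ satisfies $\OPT-\Cut(\A)\le\Phi(\A)/50$, and they ask for such a certificate in higher dimension. Behind this lies a more basic question, which we study here: how much easier does Max-$k$-Cut become when the features have dimension $r$?

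For $r=1$, minimizing $\Phi$ is a classical load-balancing problem, and Alon et al.~\cite{AAWY} gave an approximation scheme for it. The work closest to ours is that of Chen, Tao and Verschae~\cite{CTV}, also for $r=1$. They obtain a $(1+\varepsilon)$-approximation in time $2^{\widetilde O(\varepsilon^{-1/2})}+n^{O(1)}$, show that the exponent $1/2$ is optimal under the Exponential Time Hypothesis (ETH), and give faster algorithms for certain ranges of $k$. Approximation schemes for vector loads are due to Chekuri and Khanna~\cite{CK} for the makespan, and to Epstein and Tassa~\cite{ET} for a broad class of objectives. Bansal et al.~\cite{BOVZ} gave upper and lower bounds for the makespan that are doubly exponential in the dimension. For $r\ge2$, we know of no earlier tight exponent for either Max-$k$-Cut or $\Phi$.

\subsection{Our Contributions}

We answer the question for non-negative features of every fixed dimension $r\ge2$. Unless $\mathrm P=\mathrm{NP}$, the best ratio achievable in polynomial time is
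\[
1-k^{-1-2/r+o(1)}\quad\text{for Max-$k$-Cut},\qquad
1+k^{-2/r+o(1)}\quad\text{for }\Phi .
\]
First, in Section~\ref{sec:alg}, we give an algorithm attaining these ratios (Theorem~\ref{thm:alg}). Its output has a certificate of the form used in~\cite{BGN}, with $1/50$ replaced by $O(k^{-2/r}\log^4k)$. Neither the greedy algorithm nor the Frieze--Jerrum bound is this accurate (Remark~\ref{rem:compare}). Second, in Section~\ref{sec:hard}, we prove matching hardness (Theorem~\ref{thm:hard}). Finally, in Section~\ref{sec:schemes}, we deduce approximation schemes for both objectives whose running-time exponents are optimal under ETH (Theorem~\ref{thm:schemes}).

The exponent $2/r$ arises as follows. Rounding features to precision $\delta$ leaves about $\delta^{-r}$ types and causes an error of order $\delta$. If a type also records the feature sum of the other vertices in the part, then the first-order error can be put into a linear objective, and only an error of order $\delta^2$ remains. This appears to double the dimension. However, the pairs that occur in an optimal fractional solution form a monotone set, so about $\delta^{-r}$ types still suffice. Linear programming can handle about $k$ types, which gives $\delta^2\approx k^{-2/r}$.

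Several ingredients are borrowed. The parametrization of monotone sets is Minty's~\cite{Minty}; see~\cite{MPW} for its use in optimal transport. Repeatedly rounding a configuration program with fewer and fewer types is the method of Karmarkar and Karp~\cite{KK}, and we count fractional variables as in~\cite{LST}. The hardness proof combines a numerical encoding in the style of Garey and Johnson~\cite{GJ} with Bene\v s routing~\cite{Benes} and Behrend's sphere argument~\cite{Behrend}. Short PCPs and progression-free sets were already used for the scalar lower bound in~\cite{CTV}.

\section{Preliminaries and Notation}

\subsection{Notations and Definitions}

An instance consists of rational vectors $f_1,\dots,f_n\in\R_+^r$ and an integer $2\le k<n$. The dimension $r\ge2$ is fixed. Implied constants, including the degrees of polynomial running times, may depend on $r$. We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and logarithms are binary. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$.

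Let $t=\sum_if_i$ and $W=\sum_{i<j}w_{ij}$. The \emph{feature sum} and the \emph{internal weight} of a set $A$ of vertices are
\[
s(A)=\sum_{i\in A}f_i,\qquad U(A)=\sum_{i,j\in A,\ i<j}w_{ij}.
\]
For a family $\A$ of disjoint sets, put $U(\A)=\sum_{A\in\A}U(A)$ and $\Phi(\A)=\sum_{A\in\A}\|s(A)\|^2$. A \emph{$k$-partition} may have empty parts. We write $U^*$ and $\Phi^*$ for the minima over all $k$-partitions, and $\OPT$ for the maximum cut value. A $k$-partition is \emph{perfectly balanced} if every part has feature sum $t/k$.

\subsection{The feature-balancing identity}

For a $k$-partition $\A=(A_1,\dots,A_k)$, expanding squares as in~\cite{BGN} gives
\begin{equation}\label{eq:identity}
\Cut(\A)=W-U(\A)=\frac{\|t\|^2-\Phi(\A)}2,\qquad
\Phi(\A)=\frac{\|t\|^2}k+\sum_{\ell=1}^k\Bigl\|s(A_\ell)-\frac tk\Bigr\|^2 .
\end{equation}
A uniformly random assignment has expected internal weight $W/k$. Hence
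\begin{equation}\label{eq:basic}
U^*\le W/k,\qquad \OPT\ge W/2,\qquad \Phi^*\ge\|t\|^2/k\ge2W/k .
\end{equation}

\subsection{Complexity tools}

We use Dinur's PCP theorem of quasi-linear size~\cite{Dinur}, combined with the bounded-occurrence reduction of Papadimitriou and Yannakakis~\cite{PY}. Clauses have between one and three distinct variables.

\begin{theorem}[\cite{Dinur,PY}]\label{thm:pcp}
There are a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ with $m$ clauses to 3-CNF formulas $\psi$ with $m\log^{O(1)}m$ clauses, in which each variable occurs a bounded number of times, such that the following holds. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least a $\gamma_0$ fraction of the clauses of $\psi$.
\end{theorem}

By the sparsification lemma~\cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

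\section{Feature Balancing by Monotone Rounding}\label{sec:alg}

The goal of this section is the following result.

\begin{theorem}\label{thm:alg}
For every fixed $r\ge2$ there are a constant $C_r$ and a deterministic polynomial-time algorithm that, given features in $\R^r_+$ and $k$, returns a $k$-partition $\A$ with
\[
\OPT-\Cut(\A)\le\varepsilon_k\frac Wk,\qquad\text{where }\ \varepsilon_k=C_r\frac{\log^4k}{k^{2/r}} .
\]
Consequently,
\[
\Cut(\A)\ge\Bigl(1-\frac{2\varepsilon_k}k\Bigr)\OPT,\qquad
\Phi(\A)\le(1+\varepsilon_k)\Phi^*,\qquad
\OPT-\Cut(\A)\le\frac{\varepsilon_k}2\,\Phi(\A).
\]
\end{theorem}

The three consequences follow from the first bound by \eqref{eq:identity} and \eqref{eq:basic}. If $W=0$, every partition is optimal, so we assume $W>0$.

\subsection{Compressing the features}

We first reduce to instances with few vertices and small integer features.

\begin{lemma}\label{lem:compress}
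Let $1/\theta\ge2$ be an integer. In time polynomial in the input size and $1/\theta$, one can group the vertices into $\theta^{-O(1)}$ bundles and give each bundle a feature vector with positive integer entries at most $\theta^{-O(1)}$, so that the following holds for some $\mu>0$. Let primes refer to the instance whose vertices are the bundles. Then $\mu W'=O(W)$, and each $k$-partition $\A'$ of the bundles induces a $k$-partition $\A$ of $[n]$ with
\[
U(\A)-U^*\le\mu\bigl(U'(\A')-U'^*\bigr)+O(\theta W).
\]
\end{lemma}

\begin{proof}
\emph{Large entries.} Fix a coordinate $p$ and let $W_p=\sum_{i<j}f_{ip}f_{jp}$. Let $a$ be a largest entry in this coordinate and $b$ the sum of the other entries. If $b=0$, set the coordinate to zero, which changes no weight. If $b>0$ and $b\ge\theta a$, leave it alone. In that case
\[
2W_p=\sum_if_{ip}(t_p-f_{ip})\ge t_pb\ge\theta t_p^2/2 .
\]
If $0<b<\theta a$, choose a power of two $c\ge1$ with $\theta\le c^2b/a<4\theta$. Divide the largest entry by $c$ and multiply the others by $c$. Products involving the largest entry are unchanged. The remaining products increase by at most $(cb)^2/2\le2\theta ab\le2\theta W_p$ in total. The new coordinate sum satisfies
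\[
(a/c+cb)^2\le ab\,(1/\theta+2+4\theta)\le4W_p/\theta .
\]
After all coordinates are treated, the weights have increased by at most $2\theta W$ in total, where $W$ still denotes the original total weight. So it suffices to compare with the modified instance, in which $\|t\|^2\le4W/\theta$. Scale both instances by the same factor so that the modified one has $\|t\|_1=1$. Then $W\ge\theta/(4r)$, and $\zeta:=\theta^2$ is $O(\theta W)$.

\emph{Small vectors.} Call $\|f_i\|_1$ the mass of $i$. Each vertex of mass greater than $\zeta$ forms its own bundle. Divide the other vertices of positive mass into $O(\zeta^{-r})$ classes, according to the grid cube of side $\zeta$ that contains $f_i/\|f_i\|_1$. Group each class into bundles of mass at most $2\zeta$, all but at most one of which have mass greater than $\zeta$. Vertices of mass zero join any bundle. This gives $n'=O(\zeta^{-r})$ bundles.

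Take an optimal partition, with feature sums $s_\ell^*$, and leave the vertices of mass greater than $\zeta$ in place. Send each other bundle independently to part $\ell$, with probability equal to the fraction of the mass of its class that lay in part $\ell$. Every part receives, in expectation, its former mass from every class. The new sums $s_\ell$ therefore satisfy
\[
\sum_\ell\|\mathbb Es_\ell-s_\ell^*\|_1\le2r\zeta,\qquad
\sum_\ell\mathbb E\|s_\ell-\mathbb Es_\ell\|^2\le2\zeta .
\]
For the second inequality, the left side is at most the sum of the squared masses of the randomly placed bundles. Hence some $k$-partition of the bundles has $\Phi\le\Phi^*+O(\zeta)$.

\emph{Integer entries.} Let $M=n'/\zeta$ and $\mu=M^{-2}$. Give a bundle with feature sum $f$ the feature $f'=\lfloor Mf\rfloor+\mathbf1$. The quantities $\|f'/M-f\|_1$ add up to at most $r\zeta$. Thus $\mu W'\le O(W)+O(\zeta)=O(W)$, and $|\mu\Phi'-\Phi|=O(\zeta)$ on every partition of the bundles. Within each instance, differences of $U$ are half the differences of $\Phi$, and the lemma follows.
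\end{proof}

We apply the lemma with $\theta=k^{-2}$. Its error $O(W/k^2)$ is within the bound of Theorem~\ref{thm:alg}, and an instance with a single bundle is trivial. For the rest of the section we may therefore assume that there are between $2$ and $k^{O(1)}$ vertices, and that all feature entries are positive integers of size $k^{O(1)}$.

\subsection{The configuration relaxation}

It is convenient to allow extra parts at the price
\[
q:=2W/k^2
\]
each. This price stays fixed throughout the algorithm. For an integer budget $\kappa\ge0$ and a family $\A$ of disjoint non-empty sets, let
\[
c_\kappa(\A)=U(\A)+q\,(|\A|-\kappa)^+ .
\]
If a partition has more than $k$ parts, two of them are joined by weight at most $W/\binom{k+1}2\le q$, and merging them does not increase $c_k$. So any partition $\A$ yields a $k$-partition of internal weight at most $c_k(\A)$. Budgets can be spent in stages, because for $m,y\ge0$,
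\begin{equation}\label{eq:budget}
(m+y-\kappa)^+=(m-\kappa)^++\bigl(y-(\kappa-m)^+\bigr)^+ .
\end{equation}

A \emph{configuration} on a vertex set $V$ is a non-empty finite multiset $S$ of elements of $V$. Its members, counted with multiplicity, occupy its \emph{slots}. For a slot $\sigma$ of $S$, let $u_\sigma$ be the feature of its occupant, and let $g_\sigma$ be the sum of the features in the other slots. We extend our notation by
\[
s(S)=\sum_{\sigma\in S}u_\sigma,\qquad U(S)=\frac12\sum_{\sigma\in S}u_\sigma^\top g_\sigma .
\]
Let $m_i(S)$ be the multiplicity of $i$ in $S$, and write $|x|=\sum_Sx_S$. The relaxation, over finitely supported $x$, is
\[
\LP(V,\kappa)=\min\Bigl\{\sum_Sx_SU(S)+q\,(|x|-\kappa)^+\ :\ \sum_Sm_i(S)x_S=1\ \ \forall i\in V,\quad x\ge0\Bigr\}.
\]
Fix an integer $B=k^{O(1)}$ that is at least $4q$ and at least every feature entry.

\begin{lemma}\label{lem:lp}
The minimum is attained, and an optimal solution $x$ can be computed in time $k^{O(1)}$. Every configuration $S$ in its support has $U(S)\le2q$ and $s(S)\in[B]^r$. Any two slots $\sigma,\sigma'$ of configurations in its support satisfy
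\begin{equation}\label{eq:monotone}
(u_\sigma-u_{\sigma'})^\top(g_\sigma-g_{\sigma'})\le0 .
\end{equation}
\end{lemma}

\begin{proof}
If $U(S)>2q$, a random split shows that $S$ can be divided into two configurations of total internal weight at most $U(S)/2$. Replacing $S$ by these two strictly lowers the objective. Repeated splitting terminates, so only configurations with $U(S)\le2q$ are needed, and no others occur in an optimal solution. If such an $S$ has at least two slots, all entries of each $g_\sigma$ are at least $1$, so $\|s(S)\|_1\le2U(S)\le B$. Thus $s(S)\in[B]^r$, as is also true for a single slot. Finitely many configurations have this property, so the minimum is attained.

To compute it, we use an arc-flow formulation, as is done for bin packing~\cite{VC}. Take the acyclic network on $\{0,\dots,B\}^r$ with an arc $s\to s+f_i$ of label $i$ and cost $f_i^\top s$ whenever $i\in V$ and both ends are nodes. The labels on a non-trivial path from $0$ form a configuration $S$, and the path costs $U(S)$. Every $S$ with $s(S)\in[B]^r$ arises in this way. We seek a flow that starts at $0$, may end at any other node, and carries one unit in total on the arcs of each label. With one more variable for the penalty, this is a linear program of size $k^{O(1)}$. A path decomposition of an optimal flow gives $x$.

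Finally, exchange the occupants of $\sigma$ and $\sigma'$ in a small amount of their two configurations, using two copies if the configurations coincide. This preserves feasibility and $|x|$. The objective changes at the rate $(u_{\sigma'}-u_\sigma)^\top g_\sigma+(u_\sigma-u_{\sigma'})^\top g_{\sigma'}$, which must be non-negative. This is \eqref{eq:monotone}.
\end{proof}

Fix such an $x$ and a rational $\delta\in(0,1]$. We now classify the slots in the support of $x$. Features may have very different sizes, so we first rescale each coordinate in a way that preserves \eqref{eq:monotone}.

\begin{definition}[Types]
All slots of one-element configurations form a single type. For any other slot, write $u=u_\sigma$ and $g=g_\sigma$, and choose integer powers of two $\lambda_1,\dots,\lambda_r,\rho$ with
\[
\lambda_p^2\le u_p/g_p<4\lambda_p^2,\qquad\rho^2\le u^\top g<4\rho^2 .
\]
Define $\xi_\sigma,\gamma_\sigma\in\R^r$ by $\xi_{\sigma p}=u_p/(\lambda_p\rho)$ and $\gamma_{\sigma p}=\lambda_pg_p/\rho$. The \emph{type} $\tau(\sigma)$ consists of $\lambda_1,\dots,\lambda_r,\rho$ and the grid cube of side $\delta/r$ that contains $\xi_\sigma-\gamma_\sigma$.
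\end{definition}

Since $u,g\in[B]^r$, each of the $r+1$ scales takes $O(\log k)$ values. Moreover, $\xi_{\sigma p}^2<4u_pg_p/\rho^2<16$ and $\gamma_{\sigma p}^2\le u_pg_p/\rho^2<4$. The number $N$ of types that occur therefore satisfies
\begin{equation}\label{eq:types}
N+1=O(J\delta^{-r}),\qquad J:=\log^{r+1}k .
\end{equation}

A vertex is \emph{admissible} for a type $\tau$ if it occupies some slot of that type. Choose one slot $\sigma$ of each type $\tau$ and put $g_\tau=g_\sigma$. A \emph{refill} of a configuration $S$ in the support of $x$ is obtained by putting into each slot a vertex admissible for its type. The next lemma shows that, up to a second-order error, the internal weight of a refill is linear in the vertices used.

\begin{lemma}\label{lem:refill}
Let $b_S=(1+3\delta^2)U(S)-\sum_{\sigma\in S}u_\sigma^\top g_{\tau(\sigma)}$. If $T$ is a refill of $S$ with feature $v_\sigma$ in slot $\sigma$, then
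\[
U(T)\le b_S+\sum_{\sigma\in S}v_\sigma^\top g_{\tau(\sigma)}\qquad\text{and}\qquad U(T)\le8q .
\]
\end{lemma}

\begin{proof}
If $S$ has one slot, then $U(T)$, $b_S$ and $g_{\tau(\sigma)}$ all vanish. Assume that it has at least two. If $\sigma\in S$ and $\sigma'$ have the same type, then \eqref{eq:monotone} gives $(\xi_\sigma-\xi_{\sigma'})^\top(\gamma_\sigma-\gamma_{\sigma'})\le0$. Hence
\[
\|\xi_\sigma-\xi_{\sigma'}\|^2+\|\gamma_\sigma-\gamma_{\sigma'}\|^2
\le\|(\xi_\sigma-\gamma_\sigma)-(\xi_{\sigma'}-\gamma_{\sigma'})\|^2\le\delta^2 .
\]
So $\xi$ and $\gamma$ each vary by at most $\delta$ within a type. Put $e_\sigma=v_\sigma-u_\sigma$. Undoing the scaling, we obtain
\begin{align}
|e_\sigma^\top(g_\sigma-g_{\tau(\sigma)})|&\le\rho^2\delta^2\le\delta^2u_\sigma^\top g_\sigma,\label{eq:first}\\
\sum_pe_{\sigma p}^2\frac{g_{\sigma p}}{u_{\sigma p}}\le\sum_p\frac{e_{\sigma p}^2}{\lambda_p^2}&\le\rho^2\delta^2\le\delta^2u_\sigma^\top g_\sigma.\label{eq:second}
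\end{align}
Now expand
\[
U(T)=U(S)+\sum_\sigma e_\sigma^\top g_\sigma+\sum_{\sigma<\sigma'}e_\sigma^\top e_{\sigma'},
\]
where the sums run over the slots of $S$. For the last sum, use
\[
2e_{\sigma p}e_{\sigma'p}\le e_{\sigma p}^2\frac{u_{\sigma'p}}{u_{\sigma p}}+e_{\sigma'p}^2\frac{u_{\sigma p}}{u_{\sigma'p}}
\]
and then \eqref{eq:second}, to get
\[
\sum_{\sigma<\sigma'}e_\sigma^\top e_{\sigma'}\le\frac12\sum_\sigma\sum_pe_{\sigma p}^2\frac{g_{\sigma p}}{u_{\sigma p}}\le\delta^2U(S).
\]
By \eqref{eq:first}, replacing each $g_\sigma$ by $g_{\tau(\sigma)}$ in the linear term changes it by at most $2\delta^2U(S)$. This proves the first inequality. By \eqref{eq:second} and Cauchy--Schwarz, $e_\sigma^\top g_\sigma\le\delta\,u_\sigma^\top g_\sigma$. Therefore $U(T)\le(1+\delta)^2U(S)\le8q$.
\end{proof}

\subsection{Iterated rounding}

One round of the algorithm fixes some parts at a small relative loss. The cost of what remains is bounded in terms of the number of types.

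\begin{proposition}\label{prop:round}
Given $V$, $\kappa$ and $\delta$, one can compute in polynomial time a set $V'\subseteq V$, a partition $\A$ of $V\setminus V'$ and a partition $\B$ of $V'$ such that, with $\kappa'=(\kappa-|\A|)^+$,
\begin{enumerate}
\item[(a)] $c_\kappa(\A)+\LP(V',\kappa')\le(1+3\delta^2)\,\LP(V,\kappa)$;
\item[(b)] $\LP(V',\kappa')\le c_0(\B)=O(J\delta^{-r}q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$ and the types be as above, and let $n_{\tau S}$ be the number of slots of type $\tau$ in $S$. Introduce a variable $z_S$ for each $S$ in the support of $x$, and a variable $y_{i\tau}$ whenever $i$ is admissible for $\tau$. Consider the linear program
\begin{align*}
\text{minimize}\quad&\sum_Sb_Sz_S+\sum_{i,\tau}(f_i^\top g_\tau)\,y_{i\tau}\\
\text{subject to}\quad&\sum_\tau y_{i\tau}=1\quad\forall i\in V,\qquad
\sum_iy_{i\tau}=\sum_Sn_{\tau S}z_S\quad\forall\tau,\\
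&\sum_Sz_S=|x|,\qquad y,z\ge0 .
\end{align*}
One feasible point has $z=x$, with $y_{i\tau}$ equal to the total $x$-weight of the slots of type $\tau$ occupied by $i$. Its value is $(1+3\delta^2)\sum_Sx_SU(S)$.

The feasible region is bounded. Compute an optimal basic solution $(y,z)$, which has at most $|V|+N+1$ positive variables. Call $i$ \emph{pure of type $\tau$} if $y_{i\tau}=1$, and \emph{split} if it is not pure of any type. Every vertex has a positive $y$-variable, and a split vertex has at least two. If there are $\nu$ split vertices, then
\begin{equation}\label{eq:support}
|\operatorname{supp}z|+\nu\le N+1 .
\end{equation}

Take $\lfloor z_S\rfloor$ vacant copies of each $S$. Fill as many of their slots as possible with distinct pure vertices of the matching types. By the constraint for $\tau$, at most $\sum_{i\text{ split}}y_{i\tau}$ slots of type $\tau$ remain vacant. So at most $\nu$ copies are incomplete. Let $\A$ consist of the complete copies, and let $V'$ be the set of vertices not used in them. Let $z'_S$ be $z_S$ minus the number of complete copies of $S$. Then $z'\ge0$, and
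\begin{equation}\label{eq:residual}
Y_\tau:=\sum_{i\in V'}y_{i\tau}=\sum_Sn_{\tau S}z'_S\quad\forall\tau,\qquad|\A|+\sum_Sz'_S=|x| .
\end{equation}

(a) Refill each $S$ with $z'_S>0$ at random: each slot of type $\tau$ independently receives $i\in V'$ with probability $y_{i\tau}/Y_\tau$. Repetitions are harmless, since configurations are multisets. Put
\[
x'_T=\sum_Sz'_S\Pr[\text{the refill of $S$ is $T$}].
\]
This vector is used only in the analysis. By \eqref{eq:residual}, it covers each $i\in V'$ exactly $\sum_\tau y_{i\tau}=1$ times, and $|\A|+|x'|=|x|$. Apply Lemma~\ref{lem:refill} to the sets in $\A$ and to the random refills. We get
\[
U(\A)+\sum_Tx'_TU(T)\le\sum_Sb_Sz_S+\sum_{i,\tau}(f_i^\top g_\tau)\,y_{i\tau}\le(1+3\delta^2)\sum_Sx_SU(S).
\]
Adding the penalties by means of \eqref{eq:budget} proves (a).

(b) Take $\lceil z'_S\rceil$ vacant copies of each $S$. Since at most $\nu$ copies were incomplete, \eqref{eq:support} shows that there are at most $N+1$ of these. By \eqref{eq:residual}, they have enough slots of each type for all pure vertices of $V'$. Place those vertices, discard empty copies, and make each split vertex a singleton. This defines $\B$. Each copy is contained in a refill, because its vacant slots could be given their original occupants. As weights are non-negative, it has internal weight at most $8q$. Hence $c_0(\B)\le9q(N+1)+q\nu\le10q(N+1)$, and \eqref{eq:types} applies. Finally, $\B$ is feasible for the relaxation, so $\LP(V',\kappa')\le c_{\kappa'}(\B)\le c_0(\B)$.
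\end{proof}

\begin{algorithm}[h]
\caption{Monotone Rounding}\label{alg:main}
\begin{algorithmic}[1]
\Require Features $f_1,\dots,f_n\in\R^r_+$ and the number of parts $k$.
\State Apply Lemma~\ref{lem:compress} with $\theta=k^{-2}$. Let $V$ be the set of bundles, and set $\kappa\leftarrow k$.
\State Let $h$ be the least non-negative integer with $J2^{hr}\ge k$.
\For{$j=h,h-1,\dots,0$}
\State Apply Proposition~\ref{prop:round} with $\delta=2^{-j}$ to obtain $V'$, $\A_j$ and $\B_j$.
\State Set $V\leftarrow V'$ and $\kappa\leftarrow(\kappa-|\A_j|)^+$.
\EndFor
\State Set $\A\leftarrow\A_h\cup\dots\cup\A_0\cup\B_0$.
\State While $|\A|>k$, merge two parts with the least weight between them.
\State \Return the induced partition of $[n]$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Algorithm~\ref{alg:main} has $h+1=O(\log k)$ rounds, so it runs in polynomial time. We work in the compressed instance. Let $L_j$ be the value of the relaxation at the start of round $j$. By \eqref{eq:basic},
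\[
L_h\le U^*\le kq/2\le J2^{hr}q .
\]
For $j<h$, Proposition~\ref{prop:round}(b) in round $j+1$ gives $L_j=O(J2^{jr}q)$. It also gives $c_0(\B_0)=O(Jq)$.

Add the inequalities (a) over all rounds and use \eqref{eq:budget}. Before merging, the partition $\A$ satisfies
\[
c_k(\A)\le L_h+3\sum_{j=0}^h4^{-j}L_j+c_0(\B_0)\le U^*+O\Bigl(qJ\sum_{j=0}^h2^{j(r-2)}\Bigr).
\]
Since $J=O(k)$, the choice of $h$ gives $J2^{hr}=O(k)$. As $r\ge2$, for each $j\le h$ we have
\[
J2^{j(r-2)}\le J^{2/r}\bigl(J2^{hr}\bigr)^{1-2/r}=O\bigl(k^{1-2/r}\log^3k\bigr).
\]
After merging, the internal weight therefore exceeds $U^*$ by $O(qk^{1-2/r}\log^4k)=O(Wk^{-1-2/r}\log^4k)$. Lemma~\ref{lem:compress} transfers this bound to the original instance.
\end{proof}

\begin{remark}\label{rem:compare}
The two methods studied in~\cite{BGN} can have relative error of order $1/k$ already for scalar features. Let $k$ be even. With $k$ features equal to $3$ and $3k/2$ equal to $2$, the sorted greedy rule produces loads $5$ and $7$, although all loads can be made $6$. It loses $k/2$ in cut value. With $n=3k/2$ unit features, we have $\OPT=n^2/2-5k/4$. The matrix with unit diagonal and all other entries $-1/(n-1)$ is feasible for the Frieze--Jerrum relaxation and has value $n^2/2-9k/8$. In both examples $\OPT=\Theta(k^2)$.
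\end{remark}

\begin{remark}
For $r=2$, Theorem~\ref{thm:alg} needs only non-negative \emph{weights}. Planar vectors with pairwise non-negative inner products lie in a sector of angle at most $\pi/2$. Let $a$ be a non-zero feature on the boundary of the smallest such sector, and let $a'$ be its rotation by $\pi/2$ towards the sector. The map $f\mapsto(a^\top f,a'^\top f)$ makes the features non-negative and multiplies all weights by $\|a\|^2$.
\end{remark}

\section{Hardness of Feature Balancing}\label{sec:hard}

We construct instances with integer features of size about $k^{1/r}$ in which either all parts can have feature sum $t/k$, or a constant fraction of them must miss it. Fix a positive multiple $d$ of $r$, to be chosen later. Implied constants in this section may depend on $d$.

\subsection{An orientation problem}

Consider a graph with non-zero integer edge weights $\omega(e)$ and integer node demands $b(v)$. An orientation \emph{satisfies} $v$ if the edges entering $v$ have total weight $b(v)$. We speak of nodes for these auxiliary graphs, and of vertices for the Max-$k$-Cut instance.

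Let $\psi$ be a formula from Theorem~\ref{thm:pcp}. Define a bipartite graph $H$ whose two sides consist of \emph{elements} and \emph{options}. There are three kinds of elements:
\begin{itemize}
\item each clause $C$, with demand minus its number of variables;
\item each variable $X$ occurring in $\psi$, with demand minus its number of occurrences;
\item each triple $(C,X,\beta)$, where $X$ occurs in $C$ and $\beta\in\{0,1\}$, with demand $1$.
\end{itemize}
There are two kinds of options, both with demand $0$:
\begin{itemize}
\item $(C,\alpha)$, for each assignment $\alpha$ to the variables of $C$ that satisfies $C$; it is adjacent to $C$ and to all triples $(C,X,\alpha(X))$;
\item $(X,\beta)$, for $\beta\in\{0,1\}$; it is adjacent to $X$ and to all triples $(C,X,1-\beta)$.
\end{itemize}
The weight of an edge is the demand of its element. All degrees are at most an absolute constant $\Delta\ge2$. The demands add up to zero. The edge weights at each option have the form $1,\dots,1,-j$ with $j$ ones, so the edge weights also add up to zero.

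\begin{lemma}\label{lem:orient}
If $\psi$ is satisfiable, some orientation satisfies all nodes of $H$. Otherwise every orientation leaves a constant fraction of the nodes unsatisfied.
\end{lemma}

\begin{proof}
An element is satisfied exactly when one edge enters it. An option is satisfied exactly when all or none of its edges enter it. Given a satisfying assignment, direct edges out of the options that agree with it, and into all other options. This satisfies every node.

Conversely, take any orientation. If the element $X$ is satisfied and its entering edge comes from $(X,\beta)$, assign the value $\beta$ to $X$. Assign the other variables arbitrarily. Suppose that all nodes within distance $4$ of a clause $C$ are satisfied. The edge entering $C$ comes from some option $(C,\alpha)$, which then also sends an edge into each triple $(C,X,\alpha(X))$. The edge between this triple and $(X,1-\alpha(X))$ must enter the latter. So all edges of that option enter it, and the edge entering $X$ comes from $(X,\alpha(X))$. The assignment thus agrees with $\alpha$ and satisfies $C$.

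Hence each violated clause is within distance $4$ of an unsatisfied node. The degrees are bounded and the size of $H$ is linear in the number of clauses, so the claim follows.
\end{proof}

\subsection{Addresses and tags}

We next subdivide $H$ and label its edges so that the edges at a node can be recognized from a sum of small numbers. We use the following form of Bene\v s routing~\cite{Benes}.

\begin{lemma}\label{lem:benes}
Let $(p_1,\dots,p_{2d-1})=(1,2,\dots,d,\dots,2,1)$. Every permutation $\pi$ of $[D]^d$ can be written as $\pi_{2d-1}\circ\dots\circ\pi_1$, where the permutation $\pi_j$ changes only coordinate $p_j$. The factors can be found in time polynomial in $D^d$.
\end{lemma}

\begin{proof}
We use induction on the number of coordinates; one coordinate is trivial. Form a bipartite multigraph on two copies of the set of lines in direction $1$, joining the line of $a$ to the line of $\pi(a)$ for each point $a$. It is $D$-regular, so it splits into $D$ perfect matchings. First move $a$ along its line to the slice whose first coordinate is the index of its matching. Next permute each slice so that every point reaches its target line, using the induction hypothesis. Finally move each point along that line to its target.
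\end{proof}

Let $D$ be the least integer for which $D^d$ is at least the number of nodes of $H$, and give the nodes distinct \emph{addresses} in $[D]^d$. Since $H$ is bipartite, its edges can be properly colored with $\Delta$ colors. For each color, choose a permutation $\pi$ of $[D]^d$ that maps the address of the element to the address of the option on every edge of that color. Factor $\pi$ by Lemma~\ref{lem:benes}.

Replace each edge of $H$ by a path of $2d$ edges of the same color and weight $\omega$, and give the inner nodes demand $\omega$. Starting from the element, the edges of the path have \emph{levels} $0,\dots,2d-1$ and addresses $a_0,\dots,a_{2d-1}$. Here $a_0$ is the address of the element and $a_j=\pi_j(a_{j-1})$, so $a_{2d-1}$ is the address of the option. Call the new graph $H'$, write $a(e)$ for the address of an edge, and let $k$ be the number of nodes of $H'$. Then $k$ is linear in the size of $\psi$, and $D=O(k^{1/d})$.

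Subdivision adds the same amount to the total edge weight and to the total demand, so these remain equal. An inner node is satisfied exactly when its two edges point in the same direction along the path. Thus an orientation satisfying all nodes of $H$ extends to one of $H'$. Conversely, given an orientation of $H'$, orient each edge of $H$ along its path if all inner nodes of the path are satisfied, and arbitrarily otherwise. This at most doubles the number of unsatisfied nodes. Hence Lemma~\ref{lem:orient} also holds for $H'$.

An edge of $H'$ is determined by its color, level and address. The \emph{tag} of an edge $e$ of level $j$ records its color, its level, the number $\|a(e)\|^2$, and the coordinates $p_j$ and $p_{j+1}$ of $a(e)$ whenever these indices are defined. There are $O(D^4)$ tags. Number them consecutively from $1$, and let $\chi(e)$ be the number of the tag of $e$.

\begin{lemma}\label{lem:identify}
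Let $e_1,\dots,e_l$ be the edges at a node of $H'$. Let $e'_1,\dots,e'_l$ be edges with $\chi(e'_i)=\chi(e_i)$ for all $i$ and $\sum_ia(e'_i)=\sum_ia(e_i)$. Then $e'_i=e_i$ for all $i$.
\end{lemma}

\begin{proof}
Write $a_i=a(e_i)$ and $a'_i=a(e'_i)$. The equal norms and the equal sums give
\[
\sum_i\|a_i-a'_i\|^2=2\sum_i(a_i-a'_i)^\top a_i=2\sum_i(a_i-a'_i)^\top(a_i-a_1).
\]
At a node of $H$, all $a_i$ are equal. At an inner node, $l=2$ and $a_2-a_1$ is supported on one coordinate. That coordinate is recorded in the tag of $e_2$, so $a_2-a'_2$ vanishes there. In both cases the right side is zero. Thus $e'_i$ and $e_i$ have the same address, color and level.
\end{proof}

\subsection{The feature vectors}

\begin{proposition}\label{prop:gap}
Fix $r\ge2$ and $\eta>0$. A 3-CNF formula $\varphi$ with $m$ clauses can be transformed in polynomial time into an instance with positive integer features in $\R^r$, $k\le m\log^{O(1)}m$ parts and $O(k)$ vertices, such that the following holds. If $\varphi$ is satisfiable, there is a perfectly balanced $k$-partition. Otherwise
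\[
\Phi^*>\bigl(1+k^{-2/r-\eta}\bigr)\frac{\|t\|^2}k .
\]
\end{proposition}

\begin{proof}
We first give each vertex a \emph{code} in $\mathbb Z^{\Delta+d+2}$. For an edge $e$ of $H'$, put
\[
\Lambda(e)=\bigl(\chi(e),\chi(e)^2,\dots,\chi(e)^\Delta,a(e)\bigr).
\]
For each edge $e$, create a \emph{head} with code $(1,\Lambda(e),\omega(e))$ and a \emph{tail} with code $(1,\Lambda(e),0)$. For each node $v$, create $\Delta-\deg v$ \emph{blanks} with code $(1,0,\dots,0)$, and an \emph{anchor} with code
\[
-\Bigl(\Delta,\ \sum_{e\ni v}\Lambda(e),\ b(v)\Bigr).
\]
There are $(\Delta+1)k$ vertices. Their codes add up to zero, since the total edge weight equals the total demand. Call a set of vertices \emph{good} if it has $\Delta+1$ members and their codes add up to zero.

\emph{Good sets.} By the first code entry, a good set contains exactly one anchor, say that of $v$. Give blanks the tag $0$. The first $\Delta$ power sums determine a multiset of $\Delta$ numbers. So the tags of the other members are those of the edges at $v$, together with $\Delta-\deg v$ zeros. By Lemma~\ref{lem:identify}, the set contains exactly one of the head and the tail of each edge at $v$, and no other heads or tails. By the last entry, the edges whose heads it contains have total weight $b(v)$.

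Given disjoint good sets, direct each edge at such a node $v$ towards $v$ if its head is in the set of $v$, and away from $v$ otherwise. Disjointness makes these choices consistent. Thus $j$ disjoint good sets yield an orientation satisfying at least $j$ nodes. Conversely, suppose an orientation satisfies all nodes. Put each head with the anchor of the node that its edge enters, each tail with the anchor of the other end, and each blank with the anchor of its node. This is a partition into $k$ good sets.

\emph{Reduction to dimension $r$.} Let $G_j$ be the largest absolute value of entry $j$ in any code, and let $R_j=(\Delta+1)G_j+1$. Divide the entries into $r$ groups, each containing $d/r$ of the address entries. If group $p$ consists of the entries $j_1,j_2,\dots$, define
\[
(Pc)_p=c_{j_1}+R_{j_1}c_{j_2}+R_{j_1}R_{j_2}c_{j_3}+\cdots .
\]
The map $P$ is linear. If $c$ is a sum of $\Delta+1$ codes, then $|c_j|<R_j$ for all $j$. Successive reduction modulo $R_{j_1},R_{j_2},\dots$ shows that $Pc=0$ only if $c=0$.

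We have $R_j=O(D)$ for the address entries, $R_j=O(D^{4\Delta})$ for the $\Delta$ tag entries, and $R_j=O(1)$ for the other two. Let $G\ge1$ be the largest value of $\|Pc\|_\infty$ over all codes $c$. Then
\[
G=O\bigl(D^{d/r+4\Delta^2}\bigr)=O\bigl(k^{1/r+4\Delta^2/d}\bigr).
\]
Put $K=(\Delta+3)G$, and give a vertex with code $c$ the feature $K\mathbf1+Pc$. These features are positive integer vectors, and $t/k=(\Delta+1)K\mathbf1$. Since
\[
\Delta(K+G)<(\Delta+1)K<(\Delta+2)(K-G),
\]
a set with feature sum $t/k$ has exactly $\Delta+1$ members. Therefore a set has feature sum $t/k$ if and only if it is good.

\emph{The gap.} If $\varphi$ is satisfiable, we obtain a perfectly balanced partition. Otherwise, Lemma~\ref{lem:orient} for $H'$ shows that every $k$-partition has $\Omega(k)$ parts that are not good. By integrality, each of them contributes at least $1$ to the last sum in \eqref{eq:identity}. As $\|t\|^2/k=O(kK^2)$, we get
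\[
\Phi^*\ge\Bigl(1+\Omega\bigl(k^{-2/r-8\Delta^2/d}\bigr)\Bigr)\frac{\|t\|^2}k .
\]
Choose $d$ with $8\Delta^2/d<\eta$. The claimed inequality then holds once $k$ exceeds a constant. We ensure this by replacing $\psi$ with a constant number of copies on disjoint variables.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $r\ge2$ and $\eta>0$. For features in $\R_+^r$, with $k$ part of the input, it is NP-hard to approximate Max-$k$-Cut within $1-k^{-1-2/r-\eta}$, and NP-hard to approximate $\Phi^*$ within $1+k^{-2/r-\eta}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:gap} and \eqref{eq:identity}. In the satisfiable case, $\Phi^*=\|t\|^2/k$ and $\OPT=z_0:=\frac{k-1}{2k}\|t\|^2$. In the other case, $\Phi^*$ is larger by a factor exceeding $1+k^{-2/r-\eta}$, and
\[
\OPT<z_0-\tfrac12k^{-1-2/r-\eta}\|t\|^2<\bigl(1-k^{-1-2/r-\eta}\bigr)z_0 .
\]
Either approximation would distinguish the two cases.
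\end{proof}

\section{Optimal Approximation Schemes}\label{sec:schemes}

The two preceding sections also determine the time needed to reach a prescribed accuracy $\varepsilon\in(0,1/2)$. Let $L$ denote the input size.

\begin{theorem}\label{thm:schemes}
Fix $r\ge2$, and consider features in $\R^r_+$ with $k$ part of the input.
\begin{enumerate}
\item[(a)] A $(1-\varepsilon)$-approximate maximum $k$-cut can be found in time $2^{\widetilde O(\varepsilon^{-r/(r+2)})}+L^{O(1)}$.
\item[(b)] A $k$-partition with $\Phi\le(1+\varepsilon)\Phi^*$ can be found in time $2^{\widetilde O(\varepsilon^{-r/2})}+L^{O(1)}$.
\end{enumerate}
Under ETH, time $2^{O(\varepsilon^{-\beta})}L^{O(1)}$ is impossible for any $\beta<r/(r+2)$ in (a), and for any $\beta<r/2$ in (b).
\end{theorem}

\begin{proof}
If the guarantee of Theorem~\ref{thm:alg} meets the required accuracy, use Algorithm~\ref{alg:main}. Otherwise $2\varepsilon_k/k>\varepsilon$ in case (a), so $k=\widetilde O(\varepsilon^{-r/(r+2)})$. Likewise $\varepsilon_k>\varepsilon$ in case (b), so $k=\widetilde O(\varepsilon^{-r/2})$.

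In these cases, apply Lemma~\ref{lem:compress} with $\theta=\Theta(\varepsilon/k)$, small enough that its error is at most $\varepsilon W/k$. By \eqref{eq:identity} and \eqref{eq:basic}, this accuracy suffices for both objectives. Solve the compressed instance exactly by dynamic programming: process the bundles in order, and store all reachable $k$-tuples of feature sums. There are $\theta^{-O(k)}$ states, which gives the stated running times.

For the lower bound in (a), choose $\eta>0$ with $\beta(1+2/r+\eta)<1$. Run the supposed scheme on the instance of Proposition~\ref{prop:gap}, with $\varepsilon=1/\lceil k^{1+2/r+\eta}\rceil$. By the proof of Theorem~\ref{thm:hard}, this decides $\varphi$. Since $k\le m\log^{O(1)}m$, it takes time $2^{o(m)}$, contradicting ETH. For (b), choose $\eta$ with $\beta(2/r+\eta)<1$ and take $\varepsilon=1/\lceil k^{2/r+\eta}\rceil$.
\end{proof}

\section{Concluding Remarks}

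Non-negative features of fixed dimension $r\ge2$ reduce the relative loss achievable in polynomial time for Max-$k$-Cut from order $1/k$ to $k^{-1-2/r+o(1)}$, and no further unless $\mathrm P=\mathrm{NP}$. Both bounds come from the same scale: the feature space is resolved into about $k$ cells, and the relative error in $\Phi$ is the square of their side length.

Some questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:alg} is needed. The running time is a polynomial whose degree grows with $r$, and it would be useful to reach the same accuracy at a cost closer to that of the greedy rule. Finally, our rescaling works one coordinate at a time and uses the signs of the features. For $r\ge3$, it leaves open the case of signed features whose inner products are all non-negative.

\end{document}
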